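# Distributed Computing with Heterogeneous Communication Constraints: When Only the Total Budget Matters

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the MapReduce model of Shakya, Li and Chen, in which $K$ nodes process $N$ indivisible files and each node has its own communication budget. The converse of Li, Maddah-Ali, Yu and Avestimehr bounds the total computation load in terms of the sum of the budgets. We ask which divisions of that sum among the nodes meet this *pooled bound* exactly. We answer the question for all $K$ and $N$, for arbitrary zero-error codes, when the intermediate values can be cut into equal pieces. The key result classifies the equality cases of the converse: the file assignment must satisfy generalized triangle inequalities, and it then determines how much every node transmits. At the corner point with $p$ copies per file, $2\le p\le K-1$, the possible supports of such assignments are exactly the families of bases of rank-$p$ paving matroids. For equal, possibly fractional, budgets and even $K\to\infty$, the least number of files that meets the bound is $(1-2^{1-p}+o(1))\binom Kp$. We give explicit divisibility criteria in two regimes. Finally, when $K$ is part of the input, both the minimum total and the minimum worst-case computation load are strongly NP-hard to compute.

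## I. Introduction

A MapReduce job [1] maps files at several nodes, shuffles the resulting intermediate values, and reduces them to outputs. Li, Maddah-Ali, Yu and Avestimehr [2] showed that mapping every file $p$ times allows one coded transmission to serve $p$ receivers, and that this gain is optimal.

Shakya, Li and Chen [3] gave each Node $k$ a separate budget $L_k$ and sought the smallest computation load for a given finite number of files. For two nodes, and for three nodes with even budgets, their minimum total load depends only on $L=\sum_kL_k$. They suggest that the individual budgets are also irrelevant more generally [3, Sec. IV-C].

Several works identify schemes that meet the converse of [2]. Kiamari, Wang and Avestimehr [4] solved the three-node case for every file assignment. Wang and Wu [5, Thm. 2] gave a sufficient condition on the assignment for general $K$. Ibrahim, Zewail and Yener [6, Thm. 4] gave a sufficient condition on the cache sizes in device-to-device caching. The necessary conditions known to us for general $K$ concern schemes built from placement delivery arrays. Within that class, Wang, Cheng, Yan and Tang [7] bounded the subpacketization of rate-optimal schemes for $p\in\{1,2,K-2,K-1\}$, obtaining $K^2/4$ for $p=2$, and [8] bounds the number of files in systems with stragglers. Zhang, Caire and Ji [9] constructed rate-optimal schemes that leave some $p$-sets of nodes unused.

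In this work we ask: *for which individual budgets is the total computation load as small as the converse of [2] allows for their sum?* We call that value the pooled bound $M_{\rm pool}$. Table I shows that both spreading and concentrating the budget can cause a loss.

**Table I.** The same total budget, divided in two ways (see Section IV).

| Case | $K=N$ | $(L_1,\dots,L_K)$ | $L$ | $M_{\rm pool}$ | $M^*_{\rm total}$ |
|---|---|---|---|---|---|
| A | 4 | $(1,1,1,1)$ | 4 | 8 | 8 |
| B | 4 | $(4,0,0,0)$ | 4 | 8 | 9 |
| C | 11 | $(55,0,\dots,0)$ | 55 | 21 | 21 |
| D | 11 | $(5,\dots,5)$ | 55 | 21 | $\ge 28$ |

Our main contribution is a necessary and sufficient condition for meeting the pooled bound. Its core is a converse showing that, when each function is reduced at one node, the sufficient condition of [5] is also necessary, even for nonlinear codes. The proof attaches a submodular function to each sender–receiver pair and shows that optimality forces these functions to be additive on a lattice of file sets. We then deduce explicit criteria, an asymptotically sharp bound on the number of files, and NP-hardness. The last result rules out an efficiently computable extension of the formulas of [3] to general $K$, unless P = NP.

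Section II gives the model, Section III the results and Section IV examples. Sections V and VI contain the achievability and converse proofs, Section VII proves hardness, and Section VIII concludes. We write $[1:K]=\{1,\dots,K\}$, $A+j=A\cup\{j\}$ and $A-j=A\setminus\{j\}$. A $p$-set is a set of $p$ nodes. Entropy and mutual information are denoted by $\mathbb H$ and $\mathbb I$.

## II. System model

We use the model of [3] with $K\ge3$ nodes and $N\ge1$ files. Each node reduces $Q/K$ of the $Q$ output functions, and each intermediate value has $B$ bits. The values that Node $j$ needs from file $n$ form a block $v_{j,n}$ of $b=QB/K$ bits. The blocks are independent and uniform. All entropies are measured in units of $b$ bits.

***Map phase:*** Node $k$ maps the files in $\mathcal M_k\subseteq[1:N]$ and obtains $Z_k=\{v_{j,n}:j\in[1:K],\,n\in\mathcal M_k\}$. Its computation load is $M_k=|\mathcal M_k|$. Every file is mapped somewhere. A file has $t$ *copies* if exactly $t$ nodes map it, and $S_T$ is the number of files mapped by exactly the nodes in $T$.

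***Shuffle phase:*** Node $k$ broadcasts a function $x_k$ of the blocks in $Z_k$ that are intended for other nodes. We write $x=(x_1,\dots,x_K)$.

***Reduce phase:*** Node $j$ must recover $V_j=\{v_{j,n}:n\in[1:N]\}$ from $(x,Z_j)$ without error.

A scheme is *feasible* if $\mathbb H(x_k)\le L_k$ for all $k$. The minima of $M_{\rm total}=\sum_kM_k$ and $M_{\rm worst}=\max_kM_k$ over feasible schemes are $M^*_{\rm total}$ and $M^*_{\rm worst}$.

We allow real budgets, whereas [3] uses integer budgets and $N\ge K$. Our examples in Section IV and our hardness instances satisfy both of those restrictions. We assume that $(K-1)!$ divides $b$, so that blocks can be cut into equal pieces. No converse argument uses this assumption.

For $A\subseteq[1:K]$ let
$$\Phi(A)=\sum_{\emptyset\ne T\subseteq A}S_T\,\frac{|A|-|T|}{|T|},\qquad \Phi=\Phi([1:K]).$$
By [2, Lemma 1], every scheme satisfies
$$\sum_k\mathbb H(x_k)\ge\Phi. \tag{1}$$

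**Definition 1.** Let $0\le L\le(K-1)N$, and choose $p\in[1:K-1]$ with $\frac{K-p-1}{p+1}\le\frac LN\le\frac{K-p}{p}$. The *pooled bound* is
$$M_{\rm pool}=(2p+1)N-\frac{p(p+1)}K(N+L).$$
The system is *at corner $p$* if $L=N(K-p)/p$, in which case $M_{\rm pool}=pN$.

The converse of [2] states that $M^*_{\rm total}\ge M_{\rm pool}$. For $K=3$ this gives the terms $(7N-2L)/3$ and $3N-2L$ of [3, Thm. 2].

**Definition 2.** For a set $G$ of at least two nodes and $k\in G$, let
$$\sigma_G=\frac1{|G|-1}\sum_{i\in G}S_{G-i},\qquad \rho_{k,G}=\sigma_G-S_{G-k},\qquad R_k=\sum_{G\ni k}\rho_{k,G}.$$
A file assignment is *admissible* if every $\rho_{k,G}$ is nonnegative.

Sums over $G$ always range over sets of at least two nodes. Direct summation gives
$$\sum_{k\in G-j}\rho_{k,G}=S_{G-j},\qquad \sum_{k\in G}\rho_{k,G}=\sigma_G,\qquad \sum_{G\subseteq A}\sigma_G=\Phi(A). \tag{2}$$
In particular, $\sum_kR_k=\Phi$.

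Suppose that $N^{(t)}$ files have $t$ copies and that Node $k$ maps $M_k^{(t)}$ of them. Over the $(t+1)$-sets $G\ni k$, the terms $S_{G-k}$ add up to $N^{(t)}-M_k^{(t)}$, and the terms $S_{G-i}$ with $i\ne k$ add up to $(K-t)M_k^{(t)}$. Hence
$$\sum_{G\ni k,\ |G|=t+1}\rho_{k,G}=\frac{(K-1)M_k^{(t)}-(t-1)N^{(t)}}{t}. \tag{3}$$
Identities (2) and (3) are linear, so they hold for arbitrary real arrays $(S_T)$.

## III. Main results

### A. The general case

**Theorem 1** (Equality, general $K$). *A file assignment has a Shuffle phase that meets (1) with equality if and only if it is admissible. In every such Shuffle phase, $\mathbb H(x_k)=R_k$ for all $k$.*

The proof is in Sections V-A and VI-A. Sufficiency follows from [5]; the new parts are necessity and the formula for every node.

For $|G|=3$, admissibility is the triangle inequality $S_{ij}\le S_{ik}+S_{jk}$. For larger $G$ it is a super-metric inequality in the sense of Deza and Dutour [10]. Each inequality involves files with a single number of copies. Thus slack among the files with $p$ copies cannot repair a violation among those with $p+1$ copies.

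**Theorem 2** (Total, general $K$). *Let $L$ and $p$ be as in Definition 1. A file assignment belongs to a feasible scheme with $M_{\rm total}=M_{\rm pool}$ if and only if*

1. *it is admissible,*
2. *every file has $p$ or $p+1$ copies, and*
3. *$R_k=L_k$ for all $k$.*

*At corner $p$, conditions 2 and 3 hold if and only if every file has $p$ copies and*
$$M_k=m_k:=\frac{(p-1)N+pL_k}{K-1}\qquad\text{for all }k. \tag{4}$$

The proof is in Section VI-B. At a corner, meeting the pooled bound leaves no freedom to balance the computation: the budgets determine the load of every node.

### B. Two explicit regimes

The scheme of [3] uses *batches*. A batch of Node $k$ has one file for each $p$-set containing $k$, and it costs that node $\binom{K-1}p$ blocks.

**Theorem 3** (Large budgets and silent nodes). *Consider corner $p$, with $2\le p\le K-1$.*

*(a) If $\min_kL_k\ge4\binom{K-1}p$, then $M^*_{\rm total}=pN$ if and only if every $m_k$ is an integer.*

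*(b) If at least $p-1$ budgets are zero, then $M^*_{\rm total}=pN$ if and only if every $L_k$ is an integer multiple of $\binom{K-1}p$. The batch assignment is then the only optimal one, up to relabeling the files.*

The proof is in Sections V-B and VI-C.

### C. The number of files

The *support* of an assignment is $\{T:S_T>0\}$. Call a nonempty family of $p$-sets *paving* if there is a collection of proper subsets of $[1:K]$, called *holes*, such that:

- every hole has at least $p$ nodes;
- two distinct holes share at most $p-2$ nodes;
- the family consists of the $p$-sets contained in no hole.

These are the families of bases of rank-$p$ paving matroids [11, Ch. 2]. We use only the description by holes.

**Proposition 1** (Supports). *Let $2\le p\le K-1$. A nonempty family of $p$-sets is the support of an admissible assignment if and only if it is paving.*

**Theorem 4** (Number of files). *There is a sequence $\varepsilon_K\to0$, independent of $p$ and of the budgets, with the following property. At corner $p$, with $2\le p\le K-1$, every feasible scheme with $M_{\rm total}=pN$ satisfies*
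$$M_{\rm worst}\ge c\binom{K-1}{p-1},\qquad N\ge\frac{c\,(K-1)}{p-1+\lambda(K-p)}\binom{K-1}{p-1}, \tag{5}$$
*where $\lambda=\max_kL_k/L$ and $c=\max\{\frac{p-1}{p+1},\,1-2^{1-p}-\varepsilon_K\}$.*

*For even $K$ and equal budgets $L_k=N(K-p)/(pK)$, the least $N$ with $M^*_{\rm total}=pN$ is*
$$\big(1-2^{1-p}+o(1)\big)\binom Kp$$
*as $K\to\infty$, uniformly in $p$. For $p=2$ it is exactly $K^2/4$.*

Both results are proved in Sections V-C and VI-D. Theorem 4 extends the bound $K^2/4$ of [7] from arrays to all codes, and gives its asymptotic counterpart for every $p$. The matching assignment omits the $p$-sets inside groups of nodes, an idea from [7], [9].

### D. Computational complexity

**Theorem 5** (Hardness). *Given $K$, $N\ge K$ and integer budgets, it is NP-hard to decide whether $M^*_{\rm total}=M_{\rm pool}$. It is also NP-hard to decide whether $M^*_{\rm worst}=M_{\rm pool}/K$. Both statements hold when the input is written in unary.*

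The proof is in Section VII. It needs only that $b$ is even.

## IV. Examples

### A. Example with $K=N=L=4$

This is corner 2. With budgets $(1,1,1,1)$, place one file on each edge of a 4-cycle. Each node sends one XOR serving its two neighbors, and the total load is 8.

With budgets $(4,0,0,0)$, Theorem 3(b) excludes the value 8. The value 9 is obtained from one batch of Node 1 and a fourth file mapped by Nodes 1, 2 and 3.

### B. Example with $N=K$, $L=\binom K2$ and odd $K\ge11$

Here $M_{\rm pool}=2K-1$. If Node 1 has the whole budget, it maps all files and Node $j\ge2$ maps file $j$. Node 1 sends $v_{i,j}\oplus v_{j,i}$ for $2\le i<j$ and $v_{j,1}$ for $j\ge2$. This meets the pooled bound.

Now let every budget be $(K-1)/2$. Suppose that $f$ files are mapped only inside a set $A$. The nodes outside $A$ need $f(K-|A|)$ blocks of these files. Given all other blocks, the messages from $A$ must determine them, so
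$$f(K-|A|)\le|A|(K-1)/2.$$
This excludes $(f,|A|)=(1,1)$ and $(2,3)$. Hence every file has at least two copies, and the files with exactly two copies occupy disjoint pairs of nodes. Therefore $M^*_{\rm total}\ge3K-(K-1)/2=(5K+1)/2$. Dividing the same budget equally raises the optimum by a factor greater than $5/4$.

### C. Example with $K=8$, $N=56$ and $L_1=\dots=L_8=7$

This is corner 4. Identify the nodes with $\mathbb F_2^3$, and place one file on each 4-set other than the 14 affine planes. Every 5-set contains exactly one plane. The fifth node sends an XOR of four blocks to the nodes of that plane. Each node lies outside seven planes, so the scheme is feasible and meets the pooled bound. With equal budgets, the symmetric assignment of [2] needs 70 files, and whole batches need 280.

## V. Achievability

### A. Shuffle phase for an admissible assignment

We include the one-shot scheme of [2], [5] for completeness. Fix $G$. For $j\in G$, concatenate the $S_{G-j}$ blocks that Node $j$ needs from the files mapped by exactly $G-j$. By (2), this string can be cut into pieces indexed by $k\in G-j$, where piece $k$ has $b\rho_{k,G}$ bits. These lengths are integers if $|G|-1$ divides $b$.

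Node $k$ broadcasts the XOR of the pieces indexed by $k$, one for each $j\in G-k$. Node $j$ knows every piece in this XOR except its own, so it decodes that piece. Doing this for all $G$ delivers every missing block, and $\mathbb H(x_k)=R_k$. Since $\sum_kR_k=\Phi$, this proves sufficiency in Theorem 1.

### B. File assignment for Theorem 3

Let $s_k=L_k/\binom{K-1}p$, and put $y_T=\sum_{k\in T}s_k$ for $|T|=p$. For the array $y$ we have $\rho_{k,G}=s_k$ whenever $|G|=p+1$, so $R_k=L_k$. Also $\sum_Ty_T=N$, and (3) gives $\sum_{T\ni k}y_T=m_k$. If the $s_k$ are integers, $y$ is the batch assignment. This proves sufficiency in part (b).

For part (a), suppose that the $m_k$ are integers and all $s_k\ge4$. We round $y$ while preserving the equations
$$\sum_{T\ni k}S_T=m_k,\qquad k\in[1:K]. \tag{6}$$
These equations have a solution in integers of arbitrary sign. Indeed, $\sum_km_k=pN$, so we may start with $N$ units on one $p$-set. Moving a unit from $U+j$ to $U+i$, where $U$ is a $(p-1)$-set avoiding $i$ and $j$, transfers one unit of load from $j$ to $i$.

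Choose an integer solution $S$ that minimizes $\sum_Te_T^2$, where $e=S-y$. Fix $i\ne j$ and put $\delta_U=e_{U+i}-e_{U+j}$ for each $U$ as above. By (6), $\sum_U\delta_U=0$.

For $U\ne U'$, subtract 1 at $U+i$ and $U'+j$, and add 1 at $U+j$ and $U'+i$. This preserves (6) and changes the objective by $4-2(\delta_U-\delta_{U'})$. Minimality gives $\delta_U-\delta_{U'}\le2$, and hence $|\delta_U|\le2$.

Thus exchanging one node of $T$ changes $e_T$ by at most 2. Since $\sum_Te_T=0$ and any two $p$-sets are at most $p$ exchanges apart, $e_T\ge-2p$. For the array $S$ and $|G|=p+1$, we obtain
$$\rho_{k,G}=s_k+\frac1p\Big(e_{G-k}+\sum_{i\in G-k}(e_{G-i}-e_{G-k})\Big)\ge s_k-4\ge0.$$
The first identity in (2) now gives $S_T\ge0$. So $S$ is an admissible assignment of $N$ files with $p$ copies each, and $R_k=L_k$ by (3). Section V-A completes the scheme.

### C. File assignment for Proposition 1 and Theorem 4

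Place one file on each member of a paving family, and call the other $p$-sets *empty*. If a $(p+1)$-set $G$ contains two empty sets, they share $p-1$ nodes and so lie in the same hole. That hole contains $G$. Hence $G$ contains $0$, $1$ or $p+1$ empty sets. In these cases $\rho_{k,G}$ equals $1/p$, lies in $\{0,1\}$, or equals $0$, respectively. The assignment is admissible.

For even $K$, take one file on each $p$-set that meets both halves of $[1:K]$. The holes are the two halves if $p\le K/2$, and there are none otherwise. By symmetry the $R_k$ are equal. So equal budgets meet the pooled bound with
$$N=\binom Kp-2\binom{K/2}p. \tag{7}$$
The ratio $2\binom{K/2}p/\binom Kp$ lies in $[0,2^{1-p}]$ and tends to $2^{1-p}$ for each fixed $p$. The difference therefore tends to zero uniformly in $p$. For $p=2$, (7) equals $K^2/4$.

## VI. Converse

### A. Converse proof of Theorem 1

For $A\subseteq[1:K]$, let $\mathcal F_A$ be the set of files mapped only by nodes in $A$. Define
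$$Y_A=\{Z_i,V_i:i\notin A\},\qquad h(A)=\mathbb H(x\mid Y_A).$$

*Step 1: The conditional entropy of each message.* We repeat the induction of [2] and record its equality conditions. The messages from outside $A$ are functions of $Y_A$, so
$$h(A)\le\sum_{k\in A}\mathbb H(x_k\mid Y_A). \tag{8}$$
For $j\in A$,
$$h(A)-\mathbb H(x_j\mid Y_A)\ \ge\ \mathbb H(x\mid Y_A,Z_j)\ =\ |\mathcal F_{A-j}|+h(A-j). \tag{9}$$
The inequality holds because $x_j$ is a function of $Z_j$. The equality holds because Node $j$ decodes $V_j$, whose blocks outside $(Y_A,Z_j)$ are those of the files in $\mathcal F_{A-j}$.

For $|A|\ge2$, summing (9) over $j$ and using (8) gives
$$(|A|-1)h(A)\ge\sum_{j\in A}\big(|\mathcal F_{A-j}|+h(A-j)\big).$$
The function $\Phi$ satisfies this relation with equality: for $T\subseteq A$, the coefficient of $S_T$ on each side is $(|A|-1)(|A|-|T|)/|T|$. Thus $\Delta=h-\Phi$ satisfies
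$$(|A|-1)\Delta(A)\ge\sum_{j\in A}\Delta(A-j).$$
Since $\Phi$ vanishes on singletons, induction gives $\Delta(A)\ge0$ for all nonempty $A$.

Now assume equality in (1). Then $\Delta([1:K])=0$, and downward induction gives $\Delta(A)=0$ for all nonempty $A$. Hence (8) and (9) are equalities for $|A|\ge2$. By (9) and (2), for $k\in A$,
$$\mathbb H(x_k\mid Y_A)=\Phi(A)-\Phi(A-k)-|\mathcal F_{A-k}|=\sum_{G:\ k\in G\subseteq A}\rho_{k,G}. \tag{10}$$
This also holds for $A=\{k\}$, where both sides vanish. Taking $A=[1:K]$ gives $\mathbb H(x_k)=R_k$.

Equation (10) shows that certain sums of the $\rho_{k,G}$ are nonnegative. The remaining steps isolate a single term.

*Step 2: The contribution of one sender to one receiver.* Fix a receiver $j$, and let $\mathcal E=[1:N]\setminus\mathcal M_j$. For $\mathcal F\subseteq\mathcal E$ write $v_{\mathcal F}=\{v_{j,n}:n\in\mathcal F\}$. For $k\ne j$ define
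$$g_k(\mathcal F)=\mathbb I(x_k;v_{\mathcal F}\mid Z_j,v_{\mathcal E\setminus\mathcal F})=\mathbb H(x_k\mid Z_j,v_{\mathcal E\setminus\mathcal F})-\mathbb H(x_k\mid Z_j,V_j).$$
This function is nondecreasing in $\mathcal F$. It is also submodular, because joint entropy is submodular and
$$\mathbb H(x_k\mid Z_j,v_{\mathcal E\setminus\mathcal F})=\mathbb H(x_k,v_{\mathcal E\setminus\mathcal F}\mid Z_j)-|\mathcal E\setminus\mathcal F|.$$
Equality in (8) for $A=[1:K]-j$ says that $\sum_{k\ne j}\mathbb H(x_k\mid Z_j,V_j)=\mathbb H(x\mid Z_j,V_j)$. Subadditivity and decodability then give
$$\sum_{k\ne j}g_k(\mathcal F)\ \ge\ \mathbb I(x;v_{\mathcal F}\mid Z_j,v_{\mathcal E\setminus\mathcal F})=|\mathcal F|. \tag{11}$$
Call $\mathcal F$ *tight* if (11) is an equality.

*Step 3: The sets $\mathcal F_U$ are tight.* Let $U\subseteq[1:K]-j$. The collection $(Y_{U+j},Z_j)$ contains $(Z_j,v_{\mathcal E\setminus\mathcal F_U})$ and is independent of $v_{\mathcal F_U}$. Conditioning on this larger collection therefore cannot decrease the mutual information, and
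$$\begin{aligned}g_k(\mathcal F_U)&\le\mathbb I(x_k;v_{\mathcal F_U}\mid Y_{U+j},Z_j)\\&\le\mathbb H(x_k\mid Y_{U+j})-\mathbb H(x_k\mid Y_U)=\sum_{T:\ k\in T\subseteq U}\rho_{k,T+j}.\end{aligned} \tag{12}$$
The last equality follows from (10) if $k\in U$. If $k\notin U$, both of its sides vanish.

By (2), the right sides of (12) sum over $k\ne j$ to $\sum_{T\subseteq U}S_T=|\mathcal F_U|$. Comparison with (11) shows that $\mathcal F_U$ is tight and that (12) is an equality for every $k\ne j$.

*Step 4: Additivity on tight sets.* If $\mathcal F$ and $\mathcal F'$ are tight, submodularity and (11) give
$$|\mathcal F|+|\mathcal F'|=\sum_{k\ne j}\big(g_k(\mathcal F)+g_k(\mathcal F')\big)\ge\sum_{k\ne j}\big(g_k(\mathcal F\cup\mathcal F')+g_k(\mathcal F\cap\mathcal F')\big)\ge|\mathcal F|+|\mathcal F'|.$$
So the union and the intersection are tight, and the submodular inequality is an equality for each $k$ separately. Consequently each $g_k$ obeys the inclusion–exclusion formula on tight sets.

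Let $k\in U$ and $\mathcal F'=\bigcup_{i\in U}\mathcal F_{U-i}\subseteq\mathcal F_U$. Since $\mathcal F_A\cap\mathcal F_{A'}=\mathcal F_{A\cap A'}$, equality in (12) gives
$$g_k(\mathcal F')=\sum_{\emptyset\ne J\subseteq U}(-1)^{|J|+1}g_k(\mathcal F_{U\setminus J})=\sum_{T:\ k\in T\subsetneq U}\rho_{k,T+j}.$$
By monotonicity,
$$\rho_{k,U+j}=g_k(\mathcal F_U)-g_k(\mathcal F')\ge0.$$
Every pair $(k,G)$ arises in this way, by choosing $j\in G-k$ and $U=G-j$. The assignment is admissible. ∎

### B. Proof of Theorem 2

Let file $n$ have $t_n$ copies, so that $N+\Phi=\sum_nK/t_n$. Summing the identity
$$t=2p+1-\frac{p(p+1)}t+\frac{(t-p)(t-p-1)}t$$
over the files gives
$$M_{\rm total}=M_{\rm pool}+\frac{p(p+1)}K(L-\Phi)+\sum_n\frac{(t_n-p)(t_n-p-1)}{t_n}. \tag{13}$$
Each term of the last sum is nonnegative, and a feasible scheme has $L\ge\sum_k\mathbb H(x_k)\ge\Phi$.

If $M_{\rm total}=M_{\rm pool}$, it follows that every $t_n\in\{p,p+1\}$, that (1) is an equality, and that $\mathbb H(x_k)=L_k$ for all $k$. Theorem 1 gives conditions 1 and 3. Conversely, under conditions 1–3 the scheme of Section V-A is feasible and $L=\Phi$, so (13) gives $M_{\rm total}=M_{\rm pool}$.

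At corner $p$, conditions 2 and 3 give $\Phi=N(K-p)/p$, which forces $t_n=p$ for all $n$. When all files have $p$ copies, (3) shows that $R_k=L_k$ is equivalent to (4). ∎

### C. Converse proof of Theorem 3

Necessity in part (a) follows from (4).

For part (b), let $\Omega$ be a set of $p-1$ nodes with zero budget, and consider a feasible scheme with total load $pN$. By Theorem 2, $\rho_{z,G}=0$ whenever $z\in\Omega\cap G$. Put $u_k=S_{\Omega+k}$ for $k\notin\Omega$ and $u_k=0$ for $k\in\Omega$. For $|T|=p$ define $e_T=S_T-\sum_{k\in T}u_k$.

The array $e$ also satisfies $\rho_{z,G}=0$ for $z\in\Omega\cap G$. In particular $e_{G-z}=e_{G-z'}$ for $z,z'\in\Omega\cap G$, so $e_T$ depends only on $T\setminus\Omega$.

We show that $e_T=0$ by induction on $t=|T\setminus\Omega|\ge1$. The case $t=1$ is the definition of $u$. For $t\ge2$, choose $z\in\Omega\setminus T$. The equation $\rho_{z,T+z}=0$ reads
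$$(p-1)e_T=\sum_{i\in T}e_{T-i+z}=(p-t)e_T,$$
since the terms with $i\notin\Omega$ vanish by induction. Hence $e_T=0$.

Thus $S_T=\sum_{k\in T}u_k$ with integers $u_k\ge0$, and $L_k=R_k=u_k\binom{K-1}p$. ∎

### D. Converse proofs of Proposition 1 and Theorem 4

Consider an admissible assignment with $p$ copies per file. Call a $p$-set $T$ *empty* if $S_T=0$.

*The support is paving.* Suppose that $G-i$ and $G-j$ are empty, with $i\ne j$. By (2) and admissibility, every $\rho_{k,G}$ is zero. So all $p$-subsets of $G$ are empty.

Define the holes as the maximal sets of at least $p$ nodes whose $p$-subsets are all empty. They are proper subsets because $N\ge1$. Suppose that distinct holes $P,P'$ share a $(p-1)$-set $U$, and take $j\in P'\setminus P$. For $i\in P\setminus U$, both $U+i$ and $U+j$ are empty. Hence $U-u+i+j$ is empty for every $u\in U$. Repeating this exchange shows that $U'+j$ is empty for every $(p-1)$-set $U'\subseteq P$. This contradicts the maximality of $P$ and proves Proposition 1.

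*A heavily loaded node.* If there is no hole, every load is at least $\binom{K-1}{p-1}$. Otherwise let $P_0$ be a largest hole, and choose $k\notin P_0$. Let the holes containing $k$ be $P_1,P_2,\dots$, with sizes $w_1,w_2,\dots$. Since $w_i\le|P_0|$ and $w_i+|P_0|\le K+p-2$,
$$K-w_i\ge(K-p+2)/2. \tag{14}$$
Each nonempty $p$-set carries at least one file. Therefore
$$M_k\ge(1-\theta)\binom{K-1}{p-1},\qquad\text{where }\ \theta=\sum_{i\ge1}\binom{w_i-1}{p-1}\Big/\binom{K-1}{p-1}.$$

*First bound on $\theta$.* Count the $(p+1)$-sets that contain a $p$-set $T$ with $k\in T\subseteq P_i$. Their number is
$$\binom{w_i-1}{p-1}\Big(\frac{w_i-p}p+K-w_i\Big)\ge\binom{w_i-1}{p-1}\frac{(K-p)(p+1)}{2p},$$
by (14). No set is counted for two holes, since two of its $p$-subsets share at least $p-1$ nodes. There are $\binom{K-1}{p-1}(K-p)/p$ sets of size $p+1$ containing $k$. Hence $\theta\le2/(p+1)$.

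*Second bound on $\theta$.* For $p=2$ the holes are disjoint, and (14) gives $M_k\ge K/2$ and $\theta<1/2$.

Now fix $p\ge3$ and let $K\to\infty$. A $(p-1)$-set lies in at most one hole, so $\sum_i\binom{w_i-1}{p-2}\le\binom{K-1}{p-2}$. Moreover,
$$\binom{w_i-1}{p-1}\Big/\binom{K-1}{p-1}\le\frac{w_i}K\binom{w_i-1}{p-2}\Big/\binom{K-1}{p-2}.$$
So the holes with $w_i\le K^{2/3}$ contribute at most $K^{-1/3}$ to $\theta$.

Call a hole *large* if it has more than $K^{2/3}$ nodes. Any $t$ large holes cover at least $tK^{2/3}-p\binom t2$ nodes. For $t=\lceil2K^{1/3}\rceil$ this eventually exceeds $K$. Hence there are fewer than $2K^{1/3}$ large holes, and their sizes sum to at most $K+2pK^{2/3}$.

Put $\eta=|P_0|/K$ and $\eta_i=w_i/K$. The large holes containing $k$ satisfy $\eta_i\le\eta$ and $\sum_i\eta_i\le1-\eta+o(1)$. They contribute at most
$$\sum_i\eta_i^{p-1}\le\begin{cases}(1-\eta)^{p-1}+o(1),&\eta\ge1/2,\\ \eta^{p-2}(1-\eta)+o(1),&\eta\le1/2.\end{cases}$$
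Both expressions are at most $2^{1-p}+o(1)$. Thus $\theta\le2^{1-p}+o(1)$ for each fixed $p$. Given $\varepsilon>0$, the first bound handles all $p\ge2/\varepsilon$, so the error term is uniform in $p$.

This proves the first inequality in (5). The second follows because (4) gives $M_{\rm worst}=N(p-1+\lambda(K-p))/(K-1)$. For equal budgets, $N=KM_k/p\ge c\binom Kp$, and $N\ge K^2/4$ if $p=2$. Together with (7), this proves Theorem 4. ∎

## VII. Proof of Theorem 5 (hardness)

We reduce from 3-Partition with distinct integers. The input consists of distinct positive integers $\alpha_1,\dots,\alpha_{3r}$, written in unary, with sum $rD$. Deciding whether they split into $r$ triples of sum $D$ is NP-complete [12]. A reduction from 3-Partition was used in [13] for the related problem of realizing distance sums in a tree.

### A. Preparing the instance

We may assume that all $\alpha_i<D$. Tripling the numbers and appending $1$, $4$ and $3D-5$ increases $r$ by one and preserves the answer, because the new numbers are congruent to 1 modulo 3 and must form a triple. After at most four such steps, $r\ge5$ and $r\equiv1\pmod4$.

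Next add the current target to every number, which multiplies the target by four. After renaming, $D/4<\alpha_i<D/2$. Every subset with sum $D$ is then a triple.

Let $C=4r$. Create $r$ *bin nodes* and, for each $i$, a *group* of $C\alpha_i$ nodes. Thus $K=r+CrD\equiv1\pmod4$. Set
$$d_k=\begin{cases}K-C\alpha_i+1,&k\text{ in group }i,\\ K-1+CD,&k\text{ a bin node.}\end{cases}$$

**Lemma 1.** *The partition exists if and only if there are nonnegative integers $S_{jk}=S_{\{j,k\}}$ that satisfy the triangle inequalities and $\sum_{j\ne k}S_{jk}=d_k$ for all $k$.*

*Proof.* We call $S_{jk}$ a distance. Given a partition, assign one triple to each bin node. Use distance 0 inside a group, distance 2 between a bin node and the nodes of its three groups, and distance 1 otherwise. The triangle inequalities and the required sums hold.

Conversely, suppose that such distances exist. Being at distance 0 is an equivalence relation, and equivalent nodes have the same distances to all nodes. In particular, they have the same $d_k$. Since the $\alpha_i$ are distinct, the class of a node $k$ in group $i$ lies inside that group. The class has at least $K-d_k=C\alpha_i-1$ nodes, which is more than half of the group. So each group is a single class.

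The value of $d_k$ now shows that exactly one node is at distance 2 from group $i$, and all other outside nodes are at distance 1. That node is alone in its class, so it is a bin node. Assign $i$ to it.

Let $J$ be the set of indices assigned to a bin node, and let $w$ be the sum of its distances to the other bin nodes. The triangle inequality through any group node gives $0\le w\le4(r-1)$. The prescribed distance sum is
$$K-1+CD=K-r+C\sum_{i\in J}\alpha_i+w.$$
Hence $C\,|D-\sum_{i\in J}\alpha_i|=|w-r+1|<C$, so $\sum_{i\in J}\alpha_i=D$. ∎

Put $N_2=\frac12\sum_kd_k$. The group sizes and the values $d_k$ of the bin nodes are multiples of 4, so $N_2$ is even. Since $CD<K/5$, we have $0.9K\le d_k\le1.2K$ and $K\le N_2\le0.6K^2$. Therefore
$$\ell_k=\frac{(K-1)d_k-N_2}2$$
is a nonnegative integer, and $\sum_k\ell_k=(K-2)N_2/2$.

### B. The total computation load

Take $N=N_2$ and $L_k=\ell_k$. This system is at corner 2, with $m_k=d_k$. By Theorem 2 and Lemma 1, $M^*_{\rm total}=M_{\rm pool}$ if and only if the partition exists.

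### C. The worst-case computation load

Let $\mu=\max_kd_k$ and $N_1=\sum_k(\mu-d_k)$. Take
$$N=N_1+N_2,\qquad L_k=(K-1)(\mu-d_k)+\ell_k.$$
Then $L=(K-1)N_1+(K-2)N_2/2$. Definition 1 applies with $p=1$ and gives $M_{\rm pool}=N_1+2N_2=K\mu$. Hence $M^*_{\rm worst}\ge\mu$.

If the partition exists, use the assignment of Lemma 1 and give Node $k$ a further $\mu-d_k$ files of its own. This assignment is admissible, and $R_k=L_k$ by (3). Every load equals $\mu$.

Conversely, suppose that a feasible scheme has $M_{\rm worst}\le\mu$. Then it meets the pooled bound, and every load equals $\mu$. By Theorem 2, it is admissible and has $N_1$ files with one copy and $N_2$ files with two copies. Let $d'_k=\sum_{j\ne k}S_{jk}$. Condition 3 and (3) give
$$L_k=(K-1)(\mu-d'_k)+\frac{(K-1)d'_k-N_2}2.$$
Comparison with the definition of $L_k$ shows that $d'_k=d_k$. Lemma 1 now yields the partition.

All parameters in both reductions are polynomial in the unary input length. This proves Theorem 5. ∎

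## VIII. Conclusion

We determined when individual communication budgets permit the total computation load given by the pooled converse. The file assignment must satisfy generalized triangle inequalities, and the transmission that it forces on each node must equal that node's budget. At corner points this leads to paving matroids, to divisibility criteria for large budgets and for silent nodes, and to the asymptotically least number of files for equal budgets and even $K$. The results concern exact equality. When the pooled bound is not met they do not evaluate $M^*_{\rm total}$, and the largest factor that a division of the budget can cost remains open. Section IV-B shows that it exceeds $5/4$.

## References

[1] J. Dean and S. Ghemawat, "MapReduce: Simplified data processing on large clusters," in *Proc. OSDI*, 2004.

[2] S. Li, M. A. Maddah-Ali, Q. Yu and A. S. Avestimehr, "A fundamental tradeoff between computation and communication in distributed computing," *IEEE Trans. Inf. Theory*, vol. 64, no. 1, 2018.

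[3] N. Shakya, F. Li and J. Chen, "Distributed computing with heterogeneous communication constraints: The worst-case computation load and proof by contradiction," arXiv:1802.00413.

[4] M. Kiamari, C. Wang and A. S. Avestimehr, "On heterogeneous coded distributed computing," arXiv:1709.00196.

[5] Y. Wang and Y. Wu, "Coded distributed computing with pre-set assignments of data and output functions," arXiv:2201.06300.

[6] A. M. Ibrahim, A. A. Zewail and A. Yener, "Device-to-device coded caching with distinct cache sizes," arXiv:1903.08142.

[7] J. Wang, M. Cheng, Q. Yan and X. Tang, "On the placement delivery array design for coded caching scheme in D2D networks," arXiv:1712.06212.

[8] Q. Yan, M. Wigger, S. Yang and X. Tang, "A fundamental storage-communication tradeoff for distributed computing with straggling nodes," arXiv:1901.07793.

[9] X. Zhang, G. Caire and M. Ji, "Taming subpacketization without sacrificing communication: A packet type-based framework for D2D coded caching," arXiv:2602.12220.

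[10] M. Deza and M. Dutour, "Cones of metrics, hemi-metrics and super-metrics," *Ann. European Academy of Sciences*, 2003.

[11] J. Oxley, *Matroid Theory*, 2nd ed. Oxford University Press, 2011.

[12] H. Hulett, T. G. Will and G. J. Woeginger, "Multigraph realizations of degree sequences: Maximization is easy, minimization is hard," *Oper. Res. Lett.*, vol. 36, no. 5, 2008.

[13] A. Abiad, B. Brimkov and A. Grigoriev, "On the status sequences of trees," *Theoret. Comput. Sci.*, vol. 856, 2021.
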